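# Cube-Root Asymptotics and Inference for Greedy Explainable Boosting Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explainable boosting machine (EBM) is read through plots of its shape functions, so one needs to know how these vary from sample to sample. The available limit theory concerns a modified algorithm whose tree structures do not adapt to the response. We obtain the pointwise limit law of the ordinary early-stopped algorithm, which cycles through the features and adds greedy two-leaf trees with a small learning rate. For independent features, the error of a shape function has exact order $n^{-1/3}$ and converges to a symmetric law defined by iterating greatest convex minorants along a Gaussian field. This law is not normal, and it depends on the other shape functions. EBMs therefore lack the oracle property of classical additive estimators: their asymptotic variance stays bounded below as the noise level tends to zero. We also show that the bootstrap is inconsistent, that six fits on disjoint subsamples give a valid confidence interval of width $O_p(n^{-1/3})$, and that a second pass of boosting restores the oracle limit.

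## 1 Introduction

Transparent models let a user inspect what has been learned. The EBM (Lou et al., 2012; Nori et al., 2019) is among the most widely used. It fits an additive model $\sum_k f_k(x^{(k)})$ by visiting the features in turn and adding a small multiple of a shallow tree at each visit. Users then draw conclusions from the fitted curves, usually with error bars obtained by resampling.

Fang et al. (2026) ask for a frequentist basis for such error bars. They replace the sum of trees by the Boulevard average of Zhou and Hooker (2022), assume that tree structures are non-adaptive and isolated from the leaf values, and state a central limit theorem for each component. They point out that the ordinary EBM has no comparable guarantee and that its bootstrap is a heuristic. Other limit theorems for boosting also avoid greedy splitting. Fang et al. (2025) assume non-adaptivity. Dombry and Duchamps (2026) use softmax splits and obtain Gaussian fluctuations around the population path on bounded time intervals.

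Classical additive estimators suggest what to expect. They typically have the *oracle property*: each component has the limit law it would have if the other components were known. This holds even for additive isotonic regression (Mammen and Yu, 2007). We find that it fails for EBMs in the most favorable design, that of independent features.

**Our contributions.** We analyze greedy trees whose splits and leaf values are fitted on the same data.

- **Asymptotic theory.** At a fixed point, $n^{1/3}(\hat f_k(x)-f_k(x))$ converges to a law $Z$, which is the same for a range of data-dependent stopping rules (Theorem 4.5). It is symmetric and not normal.
- **Failure of the oracle property.** The variance of $Z$ is at least a constant times $(\sigma^2+\sum_{l\ne k}\|f_l\|^2)^{2/3}$ (Theorem 4.7). This is the order one would get by leaving the other features out of the model.
- **Frequentist inference.** The bootstrap is inconsistent (Theorem 5.1). Sample splitting gives asymptotically exact intervals (Corollary 5.2), and a second pass removes the dependence on the other components (Corollary 5.3).

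## 2 Setup and Notation

**Assumption 2.1 (Additive regression).** The pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. with
$$Y=\beta+\sum_{l=1}^p f_l(X^{(l)})+\epsilon .$$
The number $p$ is fixed, and the features are independent and uniform on $[0,1]$. The error is independent of $X$, centered and sub-Gaussian, with variance $\sigma^2>0$. Each $f_l$ is Lipschitz and integrates to zero. We fix a feature $k$ with $f_k\in C^2[0,1]$ and a point $x\in(0,1)$ with $f_k'(x)>0$.

Uniform marginals amount to working on the quantile scale. The case $f_k'(x)<0$ follows on replacing $Y$ by $-Y$.

**Assumption 2.2 (Bins and learning rate).** Fix $\kappa\in(0,1/36)$. Each feature is cut into $m$ intervals, using the values of that feature only, and each interval holds between $n/(2m)$ and $2n/m$ rows. We assume $n^{1/3+\kappa}\le m\le n^{1/2-\kappa}$ and a learning rate $0<\eta\le n^{-7/6}$.

Let $\|\cdot\|$ be the norm of $L^2[0,1]$ and TV the total variation. Put $w(u)=\sqrt{u(1-u)}$, so that $w''=-1/(4w^3)\le-2$. For centered $q\in L^2[0,1]$, define
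$$\mathsf Sq(u)=\int_0^uq,\qquad \|q\|_*=\sup_{0<u<1}\frac{|\mathsf Sq(u)|}{w(u)}\le\|q\| .$$
Thus $\|q\|_*$ is the norm of the best two-leaf fit to $q$. We write $\operatorname{gcm}A$ for the greatest convex minorant of $A$, $\mathbb B$ for two-sided Brownian motion, and $d_{\rm BL}$ for the bounded Lipschitz distance between laws.

## 3 Algorithm

**Algorithm 1 (EBM with two-leaf trees).**

1. Set $\hat f_l=0$ for all $l$, and $\mathbf r=Y-\bar Y$.
2. For rounds $b=1,2,\dots$, and within each round for $l=1,\dots,p$:
   - fit to $\mathbf r$ a least-squares two-leaf tree $\mathbf t_{b,l}$ that splits feature $l$ at a bin boundary;
   - update $\hat f_l\leftarrow\hat f_l+\eta\,\mathbf t_{b,l}$ and $\mathbf r\leftarrow\mathbf r-\eta\,\mathbf t_{b,l}$.

Ties are broken arbitrarily, and the components stay centered automatically. Write $\hat f_{l,b}$ for the component after round $b$. The *gain* $\gamma_{b,l}=\sum_i\mathbf t_{b,l}(X_i)^2$ is the reduction in the residual sum of squares that the unshrunk tree would achieve.

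**Definition 3.1 (Admissible stopping).** Let $T=n^{1/4-\kappa}$. A number of rounds $B$, which may depend on the data in any way, is *admissible* if $\eta B\le T$ and $\gamma_{B,k}=o_p(n^{1/3})$.

The first condition stops the algorithm early, and the second makes its bias negligible.

## 4 Theory

The limit depends on the whole training history, which we describe by a population path. We use the following theorem of Brézis (1973, Theorems 3.1 and 3.2). If $\Phi$ is continuous and convex on a Hilbert space, then $\dot q\in-\partial\Phi(q)$ has a unique Lipschitz solution from each starting point, and $\frac d{dt}\Phi(q)=-\|\dot q\|^2$ almost everywhere.

**Definition 4.1 (Population path).** Let $h_{l,0}=0$, and let $f_l-h_{l,t}$ be the gradient flow of $\frac12\|\cdot\|_*^2$ on centered functions. For feature $k$, define
$$\mu_t=\|f_k-h_{k,t}\|_*,\qquad \bar V_t=\mathsf S(f_k-h_{k,t})+\mu_tw\ge0,$$
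$$\tau=\inf\{t\ge 0:\bar V_t(x)=0\},\qquad a(t)=f_k'(x)+\mu_tw''(x).$$

Time $t$ corresponds to round $t/\eta$. The *entry time* $\tau$ is the first time at which $x$ is a best location for an upward split. Afterwards the population fit has slope $a(t)$ at $x$, and this slope increases to $f_k'(x)$.

**Lemma 4.2 (Entry time).** We have $\tau<\infty$ and $a(\tau)\ge0$. If $(w^3f_k')'(x)\ne0$, then $a(\tau)>0$.

**Assumption 4.3 (Regular point).** $a(\tau)>0$.

Assumptions 2.1, 2.2 and 4.3 hold in all the results below.

**Warmup: one feature.** With one feature, stagewise fitting of steps follows a total variation denoising path (Hastie et al., 2007). Where the signal is strictly monotone, total variation denoising behaves like isotonic regression and has Chernoff's limit (Mammen and van de Geer, 1997, Theorem 12); see Ghoshal et al. (2026) for flat signals. For $p=1$ one therefore expects the slope at zero of $\operatorname{gcm}(\sigma\mathbb B(v)+f_k'(x)v^2/2)$. Cube-root rates for a single split go back to Bühlmann and Yu (2002).

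**Several features.** At time $t$, feature $k$ sees the noise $\epsilon+\sum_{l\ne k}(f_l-h_{l,t})$, which changes during training. Near $x$ the algorithm adds only upward steps, so it cannot remove steps that were placed in response to earlier noise. This leads to the following construction, a version of the catching-up scheme of Moreau (1977).

**Definition 4.4 (Iterated minorants).** Let $W$ be the centered Gaussian field with
$$\mathbb E\,W_s(v)W_t(v')=\Sigma(s,t)\,\mathbb E\,\mathbb B(v)\mathbb B(v'),\qquad \Sigma(s,t)=\sigma^2+\sum_{l\ne k}\langle f_l-h_{l,s},f_l-h_{l,t}\rangle .$$
For $\theta>0$ and $1\le j\le J$, put $t_j=\tau+j\theta/J$, $a_j=a(t_j)$ and $P_j(v)=W_{t_j}(v)+a_jv^2/2$. Define
$$H_0=0,\qquad H_j=H_{j-1}+\operatorname{gcm}(P_j-H_{j-1}),\qquad Z_{\theta,J}=H_J'(0).$$

**Theorem 4.5 (Limit law).** There is a random variable $Z$ with
$$\lim_{\theta\to\infty}\limsup_{J\to\infty}d_{\rm BL}(Z_{\theta,J},Z)=0 .$$
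For every admissible $B$,
$$n^{1/3}\big(\hat f_{k,B}(x)-f_k(x)\big)\xrightarrow{d}Z .$$

**Proposition 4.6 (Deterministic stopping).** Every $B$ with $n^{2/9}\ll\eta B\le T$ is admissible. If all zeros of $f_k'$ are simple, then $n^{1/9}\ll\eta B\le T$ suffices.

**Theorem 4.7 (Properties of the limit).**

(a) $Z$ is symmetric and has no atoms, and $\mathbb P(|Z|>z)\le Ce^{-cz^{9/4}}$. In particular, $Z$ is not normal.

(b) There are $c_0,C_0>0$, depending only on $f_k$, $x$ and $p$, such that
$$c_0\Big(\sigma^2+\sum_{l\ne k}\|f_l\|^2\Big)^{2/3}\le\operatorname{Var}Z\le C_0\Big(\sigma+\sum_{l\ne k}\mathrm{TV}(f_l)\Big)^{4/3}.$$

(c) If $f_l=0$ for all $l\ne k$, then $Z$ has the law of
$$Z_{\rm or}=(4\sigma^2f_k'(x))^{1/3}\operatorname*{argmin}_v\{\mathbb B(v)+v^2\}.$$

An oracle that subtracts the other components before boosting attains $Z_{\rm or}$, whose variance is proportional to $\sigma^{4/3}$. If any other component is nonzero, then $\operatorname{Var}Z/\operatorname{Var}Z_{\rm or}\to\infty$ as $\sigma\to0$.

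## 5 Inference and Computation

In this section $B$ is deterministic and chosen as in Proposition 4.6.

**The bootstrap.** Let $\hat f^*_{k,B}$ be the fit to $n$ rows drawn with replacement.

**Theorem 5.1 (Bootstrap inconsistency).** Unconditionally, $n^{1/3}(\hat f^*_{k,B}(x)-f_k(x))\xrightarrow{d}2^{1/3}Z$. The conditional law of $n^{1/3}(\hat f^*_{k,B}(x)-\hat f_{k,B}(x))$ given the data does not converge in probability to the law of $Z$.

**Confidence intervals.** Although $Z$ depends on every component, its median is zero. This is all that the hull construction of Kuchibhotla et al. (2024) requires.

**Corollary 5.2.** Fix $K\ge2$. Run Algorithm 1 on each of $K$ disjoint groups of $\lfloor n/K\rfloor$ rows, tuned for that sample size. The interval between the smallest and the largest of the $K$ estimates of $f_k(x)$ has width $O_p(n^{-1/3})$. Its coverage probability tends to $1-2^{1-K}$.

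*Proof.* The estimates are independent. By Theorems 4.5 and 4.7(a), each falls on either side of $f_k(x)$ with probability tending to $1/2$. ∎

Taking $K=6$ gives limiting coverage $96.9\%$. No estimate of $\sigma$ or $f_k'(x)$ is needed.

**A second pass.** The loss of efficiency comes from fitting the features simultaneously, and it can be repaired.

**Corollary 5.3.** Run Algorithm 1 again for $B$ rounds, with feature $k$ alone, on the response $Y-\sum_{l\ne k}\hat f_{l,B}(X^{(l)})$. The resulting fit $\check f_k$ satisfies $n^{1/3}(\check f_k(x)-f_k(x))\xrightarrow{d}Z_{\rm or}$.

## 6 Conclusion

An early-stopped EBM retains, to first order, the fluctuations that it fitted before the other features had been learned. Normal, oracle and bootstrap approximations all fail in general, but the symmetry of the limit still gives valid intervals.

Our results are pointwise and assume independent features, two-leaf trees, a polynomially small learning rate and no bagging. With dependent features, a neighborhood may receive upward and downward splits at different stages of training. The present argument does not cover that case.

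## References

- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland.
- Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.
- Dombry, C. and Duchamps, J.-J. (2026). A functional central limit theorem for kernel gradient flow and infinitesimal gradient boosting. arXiv:2606.25494.
- Fang, H., Tan, K. and Hooker, G. (2025). Statistical inference for gradient boosting regression. *NeurIPS*.
- Fang, H., Tan, K., Pipping-Gamón, J. and Hooker, G. (2026). Statistical inference for explainable boosting machines. arXiv:2601.18857.
- Freund, R., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. *Ann. Statist.* 45.
- Ghoshal, D., Goswami, S. and Chatterjee, S. (2026). Limit distribution theory for univariate total variation denoising. arXiv:2612.47023.
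- Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise regression and the monotone lasso. *Electron. J. Statist.* 1.
- Kosorok, M. (2008). Bootstrapping the Grenander estimator. *IMS Collections* 1.
- Kuchibhotla, A., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.
- Lou, Y., Caruana, R. and Gehrke, J. (2012). Intelligible models for classification and regression. *KDD*.
- Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.
- Mammen, E. and Yu, K. (2007). Additive isotone regression. *IMS Lecture Notes Monogr. Ser.* 55.
- Moreau, J.-J. (1977). Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26.
- Nori, H., Jenkins, S., Koch, P. and Caruana, R. (2019). InterpretML: a unified framework for machine learning interpretability. arXiv:1909.09223.
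- Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* 38.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Zhou, Y. and Hooker, G. (2022). Boulevard: regularized stochastic gradient boosted trees and their limiting distribution. *JMLR* 23.

## Appendix A: Binning

To cover the bootstrap, we let row $i$ appear $\omega_i$ times. The $\omega_i$ are deterministic, with
$$\sum_i\omega_i=n,\qquad\max_i\omega_i\le\log n,\qquad n^{-1}\sum_i\omega_i^2\to\varrho<\infty .\tag{1}$$
We prove Theorem 4.5 in this setting, with limit $\varrho^{1/3}Z$. By Brownian scaling, multiplying $W$ by $s>0$ multiplies $Z_{\theta,J}$ by $s^{2/3}$ in law. It is therefore enough to replace $W$ by $\sqrt\varrho\,W$, which we do in Appendices A–C.

Let $\langle q,q'\rangle_n=n^{-1}\sum_i\omega_iq_iq_i'$. For a given feature, the *edge* $u_j$ is the fraction of rows in its first $j$ bins. We identify a function of the bins with the step function that takes its $j$th value on $(u_{j-1},u_j]$. This identification preserves norms and TV. For a vector $q$, let $\mathsf S_kq$ be $\mathsf S$ applied to the bin averages of $q-\bar q$ along feature $k$. Define
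$$N_0=\mathsf S_kY-\mathsf Sf_k,\qquad Q_{l,s}=\mathsf S_k\mathbf 1\{X^{(l)}>s\}\quad(l\ne k),\qquad \delta=n^{-1/2}\log^2n .$$
If $q$ is a function of feature $l$ of bounded variation, then $\mathsf S_kq=\int Q_{l,s}\,dq(s)$.

The *local version* of a function $A(u)$ is $A^n(v)=n^{2/3}A(x+n^{-1/3}v)$. Let $M(v,v')$ be the supremum of $|A^n(v)-A^n(v')|$ over $A=N_0$ and all $A=Q_{l,s}$.

We use two standard facts about i.i.d. uniform variables $\xi_i$, the errors $\epsilon_i$, and deterministic weights $c_i$.

**(T1)** The variables $\max_j\sup_s|\sum_{i\le j}c_i(\mathbf 1\{\xi_i\le s\}-s)|$ and $\max_j|\sum_{i\le j}c_i\epsilon_i|$ have sub-Gaussian norm at most $C(\sum c_i^2)^{1/2}$. This follows from symmetrization and Lévy's inequality.

**(T2)** Suppose that $\max_i|c_{ni}|\to0$ and $\sum_{i\le j_n(v)}c_{ni}^2\to\varrho v$, with $j_n$ nondecreasing. Then these two partial sum processes converge, uniformly in $s$ and locally uniformly in $v$, to $\sqrt\varrho$ times a Kiefer process and $\sqrt\varrho\,\sigma\mathbb B$ (van der Vaart and Wellner, 1996, Theorem 2.11.1).

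**Lemma A.1.** There are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that the following hold.

(a) On $\Omega_n$, $\|Y-\bar Y\|_n\le C$, and $\sum_l\|q_l\|_n^2\le2\|\sum_lq_l\|_n^2$ whenever each $q_l$ is a centered function of the bins of feature $l$.

(b) On $\Omega_n$, $|N_0|+|Q_{l,s}|\le\delta w/\log n$. The same holds with any feature in the role of $k$.

(c) For all $v$ and $r\ge1$, the variable $\mathbf 1_{\Omega_n}\sup_{|v'-v|\le r}M(v,v')$ has sub-Gaussian norm at most $C\sqrt r$.

(d) The processes $Q^n_{l,s}(v)-Q^n_{l,s}(0)$ and $N_0^n(v)-N_0^n(0)$ converge jointly to
$$\sqrt\varrho\,\mathbb K_l(s,v)\qquad\text{and}\qquad\sqrt\varrho\Big(\sigma\mathbb B(v)+\sum_{l\ne k}\int\mathbb K_l(s,v)\,df_l(s)\Big),$$
where $\mathbb B$ and the two-sided Kiefer processes $\mathbb K_l$ are independent.

*Proof.* Apply Bernstein's inequality with a union bound over intervals with endpoints in $n^{-1}\mathbb Z$. With probability tending to one:

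- In each feature, every interval of length $y\ge n^{-1/2}$ has $\sum\omega_i=ny+O(\sqrt{ny}\log^2n)$ and $\sum\omega_i^2=(\varrho+o(1))ny$. In particular, bins have length between $1/(3m)$ and $3/m$.
- In each pair of features, every rectangle with sides at most $3/m$ has empirical mass within $\delta/m$ of its area.

The empirical covariance of the normalized indicators of two bins from different features is then $O(\delta)$. The $m\times m$ matrix of these covariances has operator norm $O(m\delta)=o(1)$. Together with the law of large numbers, this gives (a).

Next, write
$$N_0=\mathsf S_k\epsilon+\sum_{l\ne k}\int Q_{l,s}\,df_l(s)+(\mathsf S_kf_k-\mathsf Sf_k).$$
Conditioning on feature $k$ fixes the bins and the order of the rows, and leaves the errors and the other features i.i.d. Over a run of bins of total mass $y$, the increments of $\mathsf S_k\epsilon$ and $Q_{l,s}$ are partial sums as in (T1), divided by $n$, minus at most $y$ times a centered sample mean. Their supremum has sub-Gaussian norm $O(\sqrt{y/n})$.

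At the edges, $\mathsf S_kf_k-\mathsf Sf_k$ is the primitive of the centered version of $f_k\circ F_n^{-1}-f_k$, where $F_n$ is the empirical distribution function. By (T1), the supremum of this integrand has sub-Gaussian norm $O(n^{-1/2})$. Between edges there is an interpolation error $O(\min(m^{-2},m^{-3/2}w))$, which is both $o(n^{-2/3})$ and $o(n^{-1/2}w)$.

These bounds give (c). Applied to runs starting at $0$ or $1$, with a union bound over the edges, they give (b). On the local scale the centering terms and $\mathsf S_kf_k-\mathsf Sf_k$ have negligible increments, so (T2) gives (d). ∎

From now on we work on $\Omega_n$ with $n$ large. Statements about time derivatives hold for almost every $t$.

## Appendix B: Finite Sample Convergence

### B.1 From boosting to a flow

For an edge $u\in(0,1)$, let $e_u=(u-\mathbf 1_{[0,u]})/w(u)$. This function has norm one and an upward jump of size $1/w(u)$, and $\langle e_u,\mathbf r\rangle_n=-\mathsf S_l\mathbf r(u)/w(u)$ when it is used on feature $l$. Put $\lambda_l(\mathbf r)=\sup|\mathsf S_l\mathbf r|/w$. Since $w$ is concave, the supremum is attained at an edge.

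The best trees for a centered $\mathbf r$ are the functions $\pm\lambda_le_u$ with $\mathsf S_l\mathbf r(u)=\mp\lambda_lw(u)$. Their convex hull is the subdifferential of $\frac12\lambda_l^2$ at $\mathbf r$. Algorithm 1 is thus a subgradient method, a view of boosting due to Freund et al. (2017).

Let $\mathbf r_t$ be the gradient flow of $\frac12\sum_l\lambda_l^2$ started at $Y-\bar Y$. Then $\mathbf r_t=\mathbf r_0-\sum_lg_{l,t}$, where $\dot g_{l,t}$ is a convex combination of best trees for $\mathbf r_t$. By Lemma A.1(a), the $g_{l,t}$ are unique and Lipschitz in $t$.

**Lemma B.1.** Uniformly in $b$ and $l$,
$$\|\hat f_{l,b}-g_{l,\eta b}\|_\infty+\Big|\sqrt{\gamma_{b,l}/n}-\lambda_l(\mathbf r_{\eta b})\Big|=o(n^{-1/3}),\qquad \mathrm{TV}(\hat f_{l,b}-g_{l,\eta b})=o(1).$$

*Proof.* Let $\hat{\mathbf r}_t$ interpolate linearly the residuals after whole rounds, each round lasting time $\eta$. During round $b$, its velocity is $-\sum_l\mathbf t_{b,l}$. Each $\mathbf t_{b,l}$ is a subgradient at a point within $\eta\sum_l\|\mathbf t_{b,l}\|_n$ of $\hat{\mathbf r}_t$. Monotonicity of subdifferentials gives
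$$\frac12\frac d{dt}\|\hat{\mathbf r}_t-\mathbf r_t\|_n^2\le\eta\sum_l\|\mathbf t_{b,l}\|_n\cdot\sum_l\big(\|\mathbf t_{b,l}\|_n+\|\dot g_{l,t}\|_n\big).$$
Each step lowers the squared norm of the residual by at least $\eta\|\mathbf t_{b,l}\|_n^2$. The flow lowers it at rate $2\sum_l\lambda_l^2\ge\sum_l\|\dot g_{l,t}\|_n^2$. Integrating, we get $\sup_t\|\hat{\mathbf r}_t-\mathbf r_t\|_n\le C\sqrt\eta$.

By Lemma A.1(a), the same bound holds for each component. To finish, note that $\lambda_l$ is 1-Lipschitz and that bin functions satisfy $\|q\|_\infty\le\sqrt{2m}\|q\|_n$ and $\mathrm{TV}(q)\le3m\|q\|_n$. ∎

### B.2 Past split points remain nearly optimal

We now drop the feature index. Write $\lambda_t=\lambda_k(\mathbf r_t)$ and
$$S_t=\mathsf S_k\mathbf r_t=\mathsf S(f-g_t)+N_t,\qquad N_t=N_0-\sum_{l\ne k}\mathsf S_kg_{l,t},\qquad\phi_t=\sup|\dot N_t|/w .$$
The *slacks* $V_t^\pm=\lambda_tw\pm S_t$ are nonnegative, and we abbreviate $V_t=V_t^+$. An *upward split* at $(t,u)$ means that $\dot g_t$ jumps up at $u$; it requires $V_t^+(u)=0$. Likewise a downward split requires $V_t^-(u)=0$.

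**Lemma B.2.** For every feature and $s\le t\le T$:

(a) $|N_t|\le\delta w$ and $\int_0^T\phi\le\delta$.

(b) $\lambda_t\le\lambda_s+\delta$, $\;V_t^\pm\le V_s^\pm+4\delta w$, and $\int_s^T\|\mathsf S\dot g\|_\infty\le\lambda_s+3\delta$.

(c) $\int_0^T\mathrm{TV}(\dot g)\le\mathrm{TV}(f)+o(1)$ and $\mathrm{TV}(\dot g_t)\le C$.

(d) If $\lambda_t>5\delta$, then $\int_0^t\lambda\le\int_0^1w|f'|$.

*Proof.* Let $T'\le T$ be the largest time with $\sum_l\int_0^{T'}\mathrm{TV}(\dot g_l)\le1+\sum_l\mathrm{TV}(f_l)$. We prove the claims with $T'$ in place of $T$. Then (c) forces $T'=T$. Part (a) follows from Lemma A.1(b).

(b) At a split point $u$, a nonnegative slack vanishes, so its time derivative is zero. Hence $\dot S(u)=\mp\dot\lambda w(u)$ and $|\mathsf S\dot g(u)|\le(|\dot\lambda|+\phi)w(u)$. The function $\mathsf S\dot g$ vanishes at $0$ and $1$ and is linear between split points. By concavity of $w$, the last bound holds for all $u$.

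Averaging the identity $\langle\pm e_u,\dot{\mathbf r}\rangle_n=\dot\lambda$ over the split points gives
$$\lambda\dot\lambda=\langle\dot g,\dot{\mathbf r}\rangle_n\le-\|\dot g\|^2+\lambda\phi .$$
Thus $\dot\lambda\le\phi$, which also holds almost everywhere on $\{\lambda=0\}$. It follows that $\dot V^\pm\le(\dot\lambda+|\dot\lambda|+2\phi)w\le4\phi w$ and $\int_s^{T'}|\dot\lambda|\le\lambda_s+2\delta$. This proves (b).

(c) and (d). Suppose that $\lambda_t>5\delta$. Let $\mathcal A_+$ and $\mathcal A_-$ be the sets of edges used for upward and downward splits before time $t$. By (a) and (b), $\mathsf S(f-g_t)$ is negative on $\mathcal A_+$ and positive on $\mathcal A_-$. In particular, the two sets are disjoint.

For $\chi=1$ or $\chi=w$, let $z$ be the piecewise linear function equal to $\pm\chi$ on $\mathcal A_\pm$ and to zero at $0$ and $1$. Then $|z|\le\chi$, and the jumps of $z'$ are nonpositive on $\mathcal A_+$ and nonnegative on $\mathcal A_-$. Integrating by parts twice,
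$$\int z\,d(f-g_t)=\int\mathsf S(f-g_t)\,dz'.\tag{2}$$
The right side is nonnegative, so $\int z\,dg_t\le\int\chi|f'|$. For $\chi=w$ this is (d). For $\chi=1$ it reads $\int_0^t\mathrm{TV}(\dot g)\le\mathrm{TV}(f)$.

When $\lambda_t\le5\delta$, we have $\mathrm{TV}(\dot g_t)\le C\delta\sqrt m$. Since $T\delta\sqrt m\to0$, the first claim of (c) follows.

In particular $f-g_t$ is bounded, so $|\mathsf S(f-g_t)|\le Cw^2$. At a split point this gives $\lambda_t/w\le C+\delta/w\le C$, and hence $\mathrm{TV}(\dot g_t)\le C$. ∎

**Proof of Proposition 4.6.** Suppose that $\lambda_t>6\delta$. For $s\le t$ we then have $\lambda_s>5\delta$, so $y_s=\int w|f'|-\int_0^s\lambda$ is nonnegative. Identity (2) holds for any Lipschitz $z$ with $|z|\le w$ and $z'$ of bounded variation. Since $\int z\,dg_s\le\int_0^s\lambda$, it gives
$$y_s\le\int(w|f'|-zf')+2\lambda_s\int w\,|dz'| .$$

Let $z$ interpolate $w\operatorname{sign}f'$ linearly on a uniform grid of mesh $\varepsilon$. On cells containing a zero of $f'$ we have $|f'|\le C\varepsilon$. Therefore $y_s\le C(\varepsilon+\lambda_s\varepsilon^{-2})$, and so $y_s\le C\lambda_s^{1/3}$.

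If the zeros are simple, take $z=w\operatorname{sign}f'$, made linear within $\varepsilon$ of the interior zeros and within $\varepsilon^2$ of the endpoints. Then $y_s\le C(\varepsilon^2+\lambda_s/\varepsilon)$, and so $y_s\le C\lambda_s^{2/3}$.

Since $\dot y=-\lambda$, we obtain $y_s\le Cs^{-1/2}$ in the first case and $y_s\le Cs^{-2}$ in the second. Also $(t/2)(\lambda_t-\delta)\le y_{t/2}$. Hence for all $t\le T$, $\lambda_t\le C(t^{-3/2}+\delta)$ or $\lambda_t\le C(t^{-3}+\delta)$, respectively. Now apply Lemma B.1. ∎

### B.3 The population path

**Lemma B.3.** For every feature and every fixed $t'$,
$$\sup_{t\le t'}\big(\|g_t-h_t\|+|\lambda_t-\mu_t|\big)\le C_{t'}\sqrt\delta .$$
Moreover $\|f-h_t\|\ge e^{-t}\|f\|$. If $f\neq0$, then $\mu_t^3/\|f\|^2\le-\dot\mu_t\le\mu_t$, so $\mu_t$ is positive and decreases strictly to zero.

*Proof.* As a subgradient of $\frac12\|\cdot\|_*^2$, the velocity $\dot h$ satisfies $\langle\dot h,f-h\rangle=\mu^2$ and $\langle\dot h,q\rangle\le\mu\|q\|_*$. By Lemma B.2(a), $|\lambda-\|f-g\|_*|\le\delta$ and $\langle\dot g,f-g\rangle\ge\lambda(\lambda-\delta)$. Therefore
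$$\frac12\frac d{dt}\|g-h\|^2\le\lambda\mu-\lambda(\lambda-\delta)-\mu^2+\mu(\lambda+\delta)\le C\delta ,$$
which gives the first claim. The others follow from $\frac d{dt}\|f-h\|^2=-2\mu^2\ge-2\|f-h\|^2$, from $\mu\dot\mu=-\|\dot h\|^2$, and from $\mu^2/\|f\|\le\|\dot h\|\le\mu$. ∎

Thus $V_t\to\bar V_t$ uniformly on bounded time intervals. Letting $n\to\infty$ in Lemma B.2 shows that $\bar V_t$ is nonincreasing in $t$. By lower semicontinuity, each path $t\mapsto h_{l,t}$ is Lipschitz in TV and has TV-length at most $\mathrm{TV}(f_l)$.

### B.4 Distance from convexity

On a given interval, write $\operatorname{gap}A=A-\operatorname{gcm}A$, and call its zeros *touching points*. The value $\operatorname{gap}A(u)$ is the supremum of the heights of $A(u)$ above chords of $A$ that span $u$. Hence gap is subadditive and positively homogeneous. It vanishes on convex functions and is at most $2\|A\|_\infty$.

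**Lemma B.4.** Let $\ell_t\le\lambda_t$ and $c_t\ge0$ be Lipschitz. On any closed subinterval of $(0,1)$,
$$\frac d{dt}\operatorname{gap}\big(S_t+\ell_tw+c_t(u-x)^2\big)\le\operatorname{gap}\big(\dot N_t+\dot\ell_tw+\dot c_t(u-x)^2\big).$$
The gap on the left vanishes at every upward split.

*Proof.* Call the function on the left $A_t$. It is the sum of $V_t\ge0$ and a convex function, so zeros of $V_t$ are touching points.

Fix $u$. If $u$ is a touching point at time $t$, the derivative is zero. Otherwise let $u_1<u<u_2$ be the nearest touching points. The height of $A(u)$ above the chord over $[u_1,u_2]$ is at most $\operatorname{gap}A(u)$ at all times, with equality at time $t$. The two therefore have the same derivative at $t$. No upward split lies in $(u_1,u_2)$, so the term $-\mathsf S\dot g_t$ of $\dot A_t$ is convex there and makes a nonpositive contribution. The remaining terms contribute at most the right side. ∎

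Take a closed interval in $(0,1)$, centered at $x$, on which $f'>0$. Let $I_0$ be its middle half. Since $\mathsf Sf$ is convex on this interval, Lemma B.4 with $\ell=c=0$ gives $\operatorname{gap}S_t\le2\delta$.

At a downward split $u\in I_0$, we have $S_t(u)=\lambda_tw(u)$, while $S_t\le\lambda_tw$ everywhere. Strict concavity of $w$ then gives $\operatorname{gap}S_t(u)\ge c\lambda_t$. So for a large constant $C_*$,
$$\text{no downward split occurs in }I_0\text{ before }s_*=T\wedge\inf\{t:\lambda_t\le C_*\delta\}.\tag{3}$$
By Lemma B.3, $s_*\to\infty$. Passing to the limit, $h_t$ is nondecreasing on $I_0$. It is constant on each subinterval where $\bar V_t>0$, because the slack there was positive at all earlier times. On such a subinterval $\bar V_t''=f'+\mu_tw''$. Consequently, within $I_0$,
$$\bar V_t\text{ vanishes between two of its zeros if }f'+\mu_tw''>0\text{ between them.}\tag{4}$$

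**Proof of Lemma 4.2.** Since $\mu_t\to0$, the averages of $h_t$ over intervals converge to those of $f$. For large $t$, the function $h_t$ is thus nonconstant on each side of $x$ in $I_0$, and $\bar V_t$ has a zero on each side. By (4), $\tau<\infty$.

For $t\ge\tau$, the function $\bar V_t$ is a $C^2$ function minus a convex function near $x$, and it attains its minimum $0$ at $x$. Hence $\bar V_t'(x)=0$ and
$$0\le\bar V_\tau(u)\le\int_x^u(u-u')(f'+\mu_\tau w'')(u')\,du' .$$
This gives $a(\tau)\ge0$. If $a(\tau)=0$, it also forces $f'+\mu_\tau w''=(w^3f'-\mu_\tau/4)/w^3$ to have zero derivative at $x$. That is, $(w^3f')'(x)=0$. ∎

Using Assumption 4.3, choose $\tau_-<\tau$ and a closed interval $I\subset I_0$ around $x$ on which $f'+\mu_{\tau_-}w''\ge c>0$ and $\bar V_{\tau_-}>0$. If $\tau=0$, take $\tau_-=0$ and omit the last condition. No split occurs in $I$ before $\tau_-$. All gaps of sample quantities are now taken on $I$.

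**Lemma B.5.** For each $t'>\tau$ there is a fixed neighborhood of $x$ on which $0\le V_t\le5\delta$ for all $t\in[t',T]$.

*Proof.* Suppose that $\bar V_{t'}>0$ on some interval $(x,x+y)$. Then $\bar V_\tau-\bar V_{t'}$ has second derivative $(\mu_\tau-\mu_{t'})w''<0$ there, and has zero value and slope at $x$. This contradicts $\bar V_{t'}\le\bar V_\tau$. So zeros of $\bar V_{t'}$ accumulate at $x$ from the right, and likewise from the left.

By (4), $\bar V_{t'}=0$ near $x$. There $h_{t'}=f+\mu_{t'}w'$, which is strictly increasing. By Lemma B.3, $g_{t'}$ has upward jumps at points $u_-<x-c$ and $u_+>x+c$ of $I$, for some $c>0$ depending on $t'$. Lemma B.2(b) gives $V_t(u_\pm)\le2\delta$ for $t\ge t'$.

Put $\ell=\min_{s\le t}\lambda_s$. Then $\lambda_t-\delta\le\ell\le\mu_{\tau_-}$, so $\mathsf Sf+\ell w$ is convex on $I$. Lemma B.4 with this constant $\ell$ gives $\operatorname{gap}(S_t+\ell w)\le2\delta$. Comparing with the chord over $[u_-,u_+]$ proves the claim. ∎

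## Appendix C: Limiting Distribution

### C.1 Local increments

Put $W_t^n(v)=N_t^n(v)-N_t^n(0)$. By Lemmas B.2(c) and B.3, the measures $dg_{l,t}$ are bounded and converge to $dh_{l,t}$ against continuous functions that vanish at $0$ and $1$. This is also true in the original feature coordinate, which differs uniformly by $o(1)$ from the edge coordinate. Lemma A.1(d) therefore gives, jointly for finitely many $t$ and locally uniformly in $v$,
$$W_t^n\xrightarrow{d}W_t=\sqrt\varrho\Big(\sigma\mathbb B+\sum_{l\ne k}\int\mathbb K_l(s,\cdot)\,d(f_l-h_{l,t})(s)\Big).\tag{5}$$
This field has the covariance of Definition 4.4, multiplied by $\varrho$.

The increments of $\dot N^n_t$ are at most $\nu_tM$, where $\nu_t=\sum_{l\ne k}\mathrm{TV}(\dot g_{l,t})$ satisfies $\nu_t\le C$ and $\int_0^T\nu\le C$. The field $W$ obeys the same bounds in integrated form, with $M$ built from $W_0$ and the $\sqrt\varrho\,\mathbb K_l$. That version of $M$ also satisfies Lemma A.1(c).

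In either setting, for $r\ge1$ define
$$\Theta_r(v)=\sup_{|v_1-v|\le r,\;v_2}\Big\{r^{-1/2}M(v_1,v_2)-(v_1-v_2)^2/r^2\Big\}\ge0 .$$
Split the supremum according to the integer part $i$ of $|v_1-v_2|/r$. Lemma A.1(c) gives
$$\mathbb P(\Theta_r(v)>y,\ \Omega_n)\le\sum_{i\ge0}2e^{-c(y+i^2)^2/(i+2)}\le Ce^{-cy^{3/2}}.\tag{6}$$
Suppose that the increments of $A$ are bounded by $M$, and that $|v_1-v_0|\le r$. Then $A(v_2)+r^{-3/2}(v_2-v_1)^2\ge A(v_1)-\sqrt r\,\Theta_r(v_0)$ for all $v_2$. Since affine terms do not change a gap,
$$\operatorname{gap}(A+r^{-3/2}v^2)\le\sqrt r\,\Theta_r(v_0)\quad\text{on }[v_0-r,v_0+r].\tag{7}$$

For the iterated minorants, put $P_0=0$, $a_0=0$ and $U_j=P_j-H_j$. Then
$$U_j=\operatorname{gap}(U_{j-1}+P_j-P_{j-1})\ge0,$$
with gaps taken on $\mathbb R$. The argument of this gap grows quadratically, so the construction is well defined. For continuous $A$ of superlinear growth and convex $\psi$,
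$$\operatorname{gap}(\operatorname{gap}A+\psi)=\operatorname{gap}(A+\psi).\tag{8}$$
Indeed, both sides vanish at the touching points of $A$, and between consecutive touching points the two arguments differ by an affine function.

**Lemma C.1.** Fix $t'>\tau$. For $r\ge1$ and $|v|+r=o(n^{1/3})$,
$$\sup_{t'\le t\le T}|V_t^n(v+r)-V_t^n(v)|\le\sqrt r\,R(v,r)+C_{t'}\,r\,n^{1/3}\delta .$$
Here $R(v,r)$ has the tail bound (6), with constants independent of $t'$. With probability tending to one, $R(v,r)\le\log^2n$ for all $v$ and $r$.

Similarly, $\max_j|U_j(v+r)-U_j(v)|\le\sqrt r\,R(v,r)$, where $R(v,r)$ has the tail bound (6) uniformly in $\theta$ and $J$.

*Proof.* Fix $t$, let $\ell=\min_{s\le t}\lambda_s$, and let $A$ be the local version of $S_t+\ell w$. Then $A-V_t^n$ has slope $O(n^{1/3}\delta)$. Apply Lemma B.4 on $[0,t]$ with $c_s=r^{-3/2}(1+\int_0^s\nu)$. Convexity of $\mathsf Sf+\ell w$ and (7) give $\operatorname{gap}(A+c_tv^2)(v)\le C\sqrt r\,\Theta_r(v)$. In particular,
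$$A(v)\le\tfrac12\{A(v-r)+A(v+r)\}+C\sqrt r\,(1+\Theta_r(v)).\tag{9}$$
Use (9) with radius $r_i=2^ir$ at the point $v+r_i$, for $i<i_*$. Summing,
$$A(v+r)-A(v)\le C\sqrt r\sum_{i<i_*}2^{-i/2}\big(1+\Theta_{r_i}(v+r_i)\big)+2^{-i_*}\{A(v+r_{i_*})-A(v)\}.$$
Choose $r_{i_*}$ to be a small multiple of $n^{1/3}$. By Lemma B.5, the last term is at most $C_{t'}rn^{1/3}\delta$. The same argument, run leftward from $v+r$, bounds $A(v)-A(v+r)$.

The weights $2^{-i/2}$ are summable, so the sums inherit (6) by the triangle inequality for the Orlicz norm $\psi_{3/2}$. A union bound over integer points in Lemma A.1(c) gives $M(v_1,v_2)\le\log n\,\sqrt{1+|v_1-v_2|}$ for all $v_1,v_2$, with probability tending to one. On that event every $\Theta_r(v)$ is at most $C\log^{4/3}n$.

For the iterated minorants, (8) and subadditivity give, for $c\geq c'\geq0$,
$$\operatorname{gap}(U_j+cv^2)\le\operatorname{gap}(U_{j-1}+c'v^2)+\operatorname{gap}\big(P_j-P_{j-1}+(c-c')v^2\big).$$
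This replaces Lemma B.4 and yields (9) for $A=U_j$. Now let $i_*\to\infty$. The last term vanishes almost surely, because $U_j\le\sum_{i\le j}\operatorname{gap}(P_i-P_{i-1})$ has bounded mean by (6) and (7). ∎

The field $W$ has stationary increments in $v$, and gcm commutes with adding affine functions. Hence the process $Z_j(v)=H_j'(v)-a_jv$ is stationary. Bounding $H_j'(v)$ by chord slopes over $[v-r,v]$ and $[v,v+r]$, we get from Lemma C.1
$$\max_j|Z_j(v)|\le f'(x)r/2+R/\sqrt r\qquad(r\ge1),\tag{10}$$
where $R$ has the tail bound (6) uniformly in $v$, $r$, $\theta$ and $J$.

### C.2 Stability of the iterated minorants

Fix $\theta$. Consider random continuous functions $\tilde H_0=0,\tilde H_1,\dots,\tilde H_J$, defined jointly with $W$, and put $\tilde U_j=P_j-\tilde H_j$. We call them a *relaxed solution* if:

- **(R1)** each $\tilde H_j-\tilde H_{j-1}$ is convex;
- **(R2)** $0\le\tilde U_1\le\Gamma$, and $0\le\tilde U_j\le\tilde U_{j-1}+\Gamma/J$ for $j\ge2$;
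- **(R3)** $\tilde U_j\le\Gamma/J$ on the support of $(\tilde H_j-\tilde H_{j-1})''$.

Here $\Gamma$ is a random function, constant on the unit intervals centered at the integers, with $\sup_v\mathbb E\,\Gamma(v)^2\le C_\theta$. The constant $C_\theta$ must not depend on $J$.

The sequence $H_j$ is itself a relaxed solution, with $U_j=0$ on the support in (R3). To check (R2), note that $U_j\le U_{j-1}+\operatorname{gap}(P_j-P_{j-1})$. We have $a_1\ge a(\tau)>0$. For $j\ge2$, Lemma B.3 gives $a_j-a_{j-1}\ge c_\theta/J$, and $W_{t_j}-W_{t_{j-1}}$ has increments at most $C_\theta M/J$. So (7), with a large constant $r$, gives (R2).

**Lemma C.2.** If $\zeta$ is a subgradient at zero of the last function $\tilde H_J$ of a relaxed solution, then $\mathbb E|\zeta-H_J'(0)|\le C_\theta J^{-1/36}$.

*Proof.* Constants may depend on $\theta$. Take one $\Gamma$ for both sequences, and let $D_j=H_j-\tilde H_j=\tilde U_j-U_j$. By (R2),
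$$U_j,\tilde U_j\le2\Gamma,\qquad\max_j|D_j|+\sum_j|D_{j+1}-D_j|\le C\Gamma .\tag{11}$$

*Slopes.* For $0\le i\le j$, the convex function $\tilde H_j-\tilde H_i$ equals $P_j-P_i-\tilde U_j+\tilde U_i$. Comparing its slope with chords of length $r\ge1$ gives
$$|(\tilde H_j-\tilde H_i)'(v)-(a_j-a_i)v|\le(a_j-a_i)r/2+\Xi_r(v)/\sqrt r,\tag{12}$$
where $\mathbb E\,\Xi_r(v)^2\le C$ and $\Xi_r$ does not depend on $i$ or $j$. The same holds for $H$. Taking $i=0$ and $r=1$, we find that $D^*(v)=\max_j|D_j'(v)|$ has bounded second moment, and that $\mathbb E\int_{-L}^L\Gamma\,d\tilde H_J'\le CL$ for $L\ge1$.

Given $K\ge1$, choose a set $\mathcal J$ of at most $K+1$ indices such that each $j$ has some $i\in\mathcal J$ with $0\le a_j-a_i\le f'(x)/K$. Taking $r=K^{2/3}$ in (12) gives
$$\mathbb E\,D^*(v)^2\le2\sum_{i\in\mathcal J}\mathbb E\,D_i'(v)^2+CK^{-2/3}.\tag{13}$$

*Energy.* For almost every $y>0$, integration by parts gives
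$$\frac12\int_{-y}^y(D_j'^2-D_{j-1}'^2)\le\int_{-y}^yD_j'(D_j'-D_{j-1}')=\Big[D_j(D_j'-D_{j-1}')\Big]_{-y}^y-\int_{-y}^yD_j\,d(D_j'-D_{j-1}').$$
On the support of $(H_j-H_{j-1})''$ we have $D_j=\tilde U_j\ge0$. On the support of $(\tilde H_j-\tilde H_{j-1})''$ we have $D_j\le\Gamma/J$. The last term, including its sign, is therefore at most $J^{-1}\int_{-y}^y\Gamma\,d(\tilde H_j'-\tilde H_{j-1}')$.

Sum over the indices up to $j$, and apply summation by parts and (11) to the boundary terms. This gives
$$\frac12\int_{-y}^yD_j'^2\le C\sum_\pm\Gamma(\pm y)D^*(\pm y)+\frac1J\int_{-y}^y\Gamma\,d\tilde H_J' .\tag{14}$$

Let $\mathcal E(L)=\max_j\mathbb E\int_{-L}^LD_j'^2$, and take $L=J^{1/2}$. Taking expectations in (14) first shows that $\mathcal E(2L)\le C$. Averaging (14) over $y\in[L,2L]$ and using Cauchy–Schwarz with (13) then gives
$$\mathcal E(L)\le C\Big(\sqrt{K\mathcal E(2L)/L}+K^{-1/3}+L/J\Big).$$
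With $K=J^{1/4}$, we conclude that $\mathcal E(1)\le CJ^{-1/12}$.

*The value at zero.* For $0<r\le1$, convexity gives
$$|\zeta-H_J'(0)|\le H_J'(r)-H_J'(-r)+\frac1r\int_{-r}^r|D_J'| .$$
By stationarity of $Z_J$, the right side has mean at most $2a_Jr+\sqrt{2\mathcal E(1)/r}$. Take $r=J^{-1/36}$. ∎

### C.3 Proof of Theorem 4.5

Define
$$G_t^n(v)=n^{1/3}\{g_t(x+n^{-1/3}v)-f(x)-\lambda_tw'(x)\}.$$
By Taylor expansion, uniformly in $t\le T$ and locally uniformly in $v$,
$$V_t^n(v)-V_t^n(0)=W_t^n(v)+\{f'(x)+\lambda_tw''(x)\}\frac{v^2}2-\int_0^vG_t^n+o(1).\tag{15}$$
Let $u_x$ be the midpoint, in the edge coordinate, of the bin containing $x$. Then $u_x-x=O_p(n^{-1/2}+m^{-1})$, so $v_n=n^{1/3}(u_x-x)\to0$ in probability. Put $\zeta_n(t)=G_t^n(v_n)$.

If $B$ is admissible, Lemma B.1 gives $\lambda_{\eta B}=o_p(n^{-1/3})$. Hence
$$n^{1/3}(\hat f_{k,B}(x)-f_k(x))=\zeta_n(\eta B)+o_p(1).$$
Also $\eta B\to\infty$ in probability, by Lemma B.3. We follow $\zeta_n$ through three periods.

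**Step 1: up to time $\tau+\theta$.** Take $\ell_t=\mu_t-C_\theta\sqrt\delta$, with $C_\theta$ large enough that $\ell_t\le\lambda_t$ on $[0,\tau+\theta]$. Let $U_t^n$ be the local version of $\operatorname{gap}(S_t+\ell_tw)$.

On $I$, the function $g_{\tau_-}$ is constant and $\mathsf Sf+\ell_{\tau_-}w$ is uniformly convex. By Lemma B.3, so is $\dot\ell_tw$. Lemma B.4 and (7) therefore give, for $\tau_-\le s\le t\le\tau+\theta$ and each integer $i$,
$$U^n_{\tau_-}\le\Gamma_i^n,\qquad U_t^n\le U_s^n+(t-s)\Gamma_i^n\qquad\text{on }[i-1,i+1],\tag{16}$$
where $\Gamma_i^n=C_\theta\Theta_{r_0}(i)$ for a large constant $r_0=r_0(\theta)$.

Fix $J$ and let $t=t_j$. Consider
$$E=V_t-\operatorname{gap}(S_t+\ell_tw)=\operatorname{gcm}(S_t+\ell_tw)+(\lambda_t-\ell_t)w .$$
It is nonnegative, because $-(\lambda_t-\ell_t)w$ is a convex minorant of $S_t+\ell_tw$. Near $x$ we have $E\le5\delta$ by Lemma B.5, and $E''\ge-C_\theta\sqrt\delta$. Comparing values at distance $\delta^{1/4}$ gives $|E'|\le C_\theta\delta^{3/4}=o(n^{-1/3})$ near $x$. So $V_t^n-U_t^n$ is constant up to $o(1)$ on compact sets.

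Put $H_j^n(v)=\int_0^vG^n_{t_j}-U^n_{t_j}(0)$. Then (15) becomes
$$U^n_{t_j}(v)=W^n_{t_j}(v)+a_jv^2/2-H_j^n(v)+o(1).$$
By (3), $H_1^n$ and the differences $H_j^n-H_{j-1}^n$ are convex. By (5) and (16) they are locally bounded in probability, and hence tight. Along any subsequence, pass to a further subsequence on which the $W^n_{t_j}$, $H_j^n$, $\Gamma^n_i$ and $\zeta_n(t_J)$ converge jointly. Call the limits of the $H_j^n$ and of $\zeta_n(t_J)$ by $\tilde H_j$ and $\zeta$. Then $\zeta$ is a subgradient of $\tilde H_J$ at zero, and (R1) and (R2) hold.

For (R3), each kink $v$ of $H_j^n-H^n_{j-1}$ comes from an upward split at a time $s\in[t_j-2\theta/J,\,t_j]$ with $s\ge\tau_-$. For $j=1$ and $v$ in a compact set, this holds because $\bar V_s(x)>0$ for $s<\tau$. At that time $U_s^n(v)=0$, so (16) gives $U^n_{t_j}(v)\le2\theta\,\Gamma_i^n/J$ when $|v-i|\le1$. Under a Skorokhod representation, every support point of $(\tilde H_j-\tilde H_{j-1})''$ is a limit of such kinks. This proves (R3).

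Lemma C.2 now yields
$$\limsup_nd_{\rm BL}\big(\zeta_n(\tau+\theta),Z_{\theta,J}\big)\le C_\theta J^{-1/36}.$$

**Step 2: from $\tau+\theta$ to $s_*$.** By (3), $G_t^n-G^n_{\tau+\theta}$ is nondecreasing in $v$. When $|v_n|<1$, its value at $v_n$ lies between its averages over $[-r-1,-1]$ and $[1,r+1]$. Compute these averages from (15). Lemma C.1, the bound $CM$ on the increments of $W_t^n$, and $\lambda_t\le\mu_{\tau+\theta}+o(1)$ give
$$\sup_{\tau+\theta\le t\le s_*}|\zeta_n(t)-\zeta_n(\tau+\theta)|\le C\mu_{\tau+\theta}\,r+R/\sqrt r+o_p(1).$$
Here $\mathbb E\,R\mathbf 1_{\Omega_n}\le C$, and $C$ does not depend on $\theta$ or $r$. For large $\theta$, take $r=\mu_{\tau+\theta}^{-2/3}$.

**Step 3: from $s_*$ to $T$.** Suppose that $s_*<T$, and let $d=n^{-1/6+\kappa}$. We distinguish two kinds of times $t\in[s_*,T]$.

If $\dot g_t$ is monotone on $[x-d,x+d]$, then $|\dot g_t(u_x)|\le C\|\mathsf S\dot g_t\|_\infty/d$. By Lemma B.2(b), such times contribute at most $C\delta/d$ in total.

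Otherwise this interval contains an upward split, where $V_t=0$, and a downward split, where $V_t=2\lambda_tw$. By Lemma C.1, with probability tending to one the oscillation of $V_t$ on the interval is at most $C\sqrt{d/n}\log^2n$ for all $t\in[s_*,T]$. (Points at local distance less than one are compared through a third point.) Since $|e_u(u_x)|\le C$ for every edge $u$, we get $|\dot g_t(u_x)|\le C\lambda_t\le C\sqrt{d/n}\log^2n$.

Adding the two contributions,
$$\int_{s_*}^T|\dot g_t(u_x)|\,dt\le C\delta/d+CT\sqrt{d/n}\log^2n=O(n^{-1/3-\kappa/2}\log^2n).$$
As $\lambda_t\le C\delta$ in this period, $\sup_{s_*\le t\le T}|\zeta_n(t)-\zeta_n(s_*)|=o_p(1)$.

**Conclusion.** The three steps give
$$\limsup_nd_{\rm BL}\big(n^{1/3}(\hat f_{k,B}(x)-f_k(x)),\,Z_{\theta,J}\big)\le C_\theta J^{-1/36}+C\mu_{\tau+\theta}^{1/3}.$$
Admissible sequences exist by Proposition 4.6. For any of them, this bound shows that the laws of the scaled errors form a Cauchy sequence in the complete metric $d_{\rm BL}$. Their limit satisfies the first assertion of the theorem, which determines it uniquely. ∎

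## Appendix D: Properties of the Limit and Inference

### D.1 Proof of Theorem 4.7

Here $\varrho=1$. We prove bounds for $Z_{\theta,J}$ that are uniform in $\theta$ and $J\ge\theta$. They pass to $Z$ by the portmanteau theorem.

**(a)** The reflection $v\mapsto-v$ preserves the law of $W$ and reverses slopes. By stationarity, $H_J$ almost surely has no kink at zero. So $Z_{\theta,J}$ is symmetric. The tail bound follows from (10) with $r=z/f'(x)$.

To exclude atoms, note from (5) that
$$\sup_t|W_t(v)-\sigma\mathbb B(v)|\le\Psi(v):=C\sup_{l,s}|\mathbb K_l(s,v)| .$$
By independence and scaling, the event $\{\sigma\mathbb B(r)+\Psi(r)\le-\sqrt r\}$ has a positive probability that does not depend on $r$. The processes have independent increments, so by the zero–one law this event almost surely occurs for arbitrarily small $r$.

Fix $\varepsilon>0$. By (10) and monotonicity of $H_j'$, there is $K$ such that $\max_j\sup_{[0,1]}|H_j'|\le K$ with probability at least $1-\varepsilon$. By the previous paragraph and continuity, there are almost surely $0<r'<r\le1$, not depending on $\theta$ or $J$, such that
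$$W_t(r)-W_t(v)<-(K+f'(x))\,r\qquad\text{for all }t\text{ and all }v\in[0,r'] .$$
On the event that the slopes are bounded by $K$, a zero $v\in[0,r']$ of $U_j$ would give $P_j(r)-P_j(v)\ge H_j(r)-H_j(v)\ge-Kr$. This contradicts the display.

So for some deterministic $r_0>0$, the slope $H_J'$ is constant on $[0,r_0]$ with probability at least $1-2\varepsilon$. On that event $Z_J(v)$ decreases on $[0,r_0]$ at rate $a_J\ge a(\tau)$. Averaging over $v\in[0,r_0]$ and using stationarity,
$$\mathbb P(|Z_{\theta,J}-z|<y)\le2\varepsilon+\frac{2y}{a(\tau)r_0}\qquad\text{for all }z\text{ and all }y>0 .$$
Hence $Z$ has no atoms. A law without atoms that satisfies the stated tail bound cannot be normal.

**(b)** Let $\mathbb H=\operatorname{gcm}(\mathbb B+v^2/2)$ and $y=a(\tau)/(4f'(x))$. Put $q=\mathbb P(\mathbb H'(y)-\mathbb H'(-y)\ge1)$. This event occurs if the minimizers of both functions $\mathbb B(v)+v^2/2\pm v/2$ lie in $(-y,y)$. That has high probability after subtracting from $\mathbb B$ a tall tent function supported on $[-y,y]$. By the Cameron–Martin theorem, $q>0$.

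Put $\Lambda=(a_1\Sigma(t_1,t_1))^{1/3}$ and $r=\Lambda/(4f'(x))$. By Brownian scaling and $a_1\ge a(\tau)$,
$$\mathbb P\big(H_1'(r)-H_1'(-r)\ge\Lambda\big)\ge q .$$
Since $H_J-H_1$ is convex, on this event $Z_J(r)-Z_J(-r)\ge\Lambda-2f'(x)r=\Lambda/2$. By stationarity, $\mathbb P(|Z_{\theta,J}|\ge\Lambda/4)\ge q/2$. Lemma B.3 gives
$$\Lambda^3\ge a(\tau)\,e^{-2(\tau+1)}\Big(\sigma^2+\sum_{l\ne k}\|f_l\|^2\Big).$$
The quantities $\tau$, $a(\tau)$ and $q$ depend only on $f_k$ and $x$, so the lower bound follows.

For the upper bound, rescale $W$ so that $\sigma+\sum_{l\ne k}\mathrm{TV}(f_l)=1$. The constants in (10) then depend only on $p$ and $f_k'(x)$. Undoing the scaling multiplies the variance by $(\sigma+\sum_{l\ne k}\mathrm{TV}(f_l))^{4/3}$.

**(c)** Now $W_t=\sigma\mathbb B$ for all $t$, so $P_j-P_{j-1}$ is convex for $j\ge2$. By (8) and induction, $H_J=\operatorname{gcm}P_J$. The event $\{H_J'(0)>z\}$ is, up to a null set, the event that $P_J(v)-zv$ is minimized at a negative $v$. Completing the square and rescaling shows that $H_J'(0)$ has the law of $(4\sigma^2a_J)^{1/3}\operatorname{argmin}_v\{\mathbb B(v)+v^2\}$. Let $\theta\to\infty$. ∎

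### D.2 Proof of Theorem 5.1

The bootstrap multiplicities are independent of the data and satisfy (1) in probability, with $\varrho=2$. Condition on them along subsequences where (1) holds almost surely. Proposition 4.6 and Theorem 4.5 were proved under (1), so they give the first claim.

The rest is the variance comparison that Kosorok (2008) used for the Grenander estimator; see also Sen et al. (2010). Suppose that the conditional law converged in probability to that of $Z$. Then $n^{1/3}(\hat f^*_{k,B}(x)-\hat f_{k,B}(x))$ and $n^{1/3}(\hat f_{k,B}(x)-f_k(x))$ would converge jointly to two independent copies of $Z$. Their sum would have the law of $2^{1/3}Z$, so that $2\operatorname{Var}Z=2^{2/3}\operatorname{Var}Z$. This is impossible, since $0<\operatorname{Var}Z<\infty$. ∎

### D.3 Proof of Corollary 5.3

In the second run, $N_t$ does not depend on $t$ and equals $N_0-\sum_{l\ne k}\int Q_{l,s}\,d\hat f_{l,B}(s)$. By Lemmas B.1 and B.2(c), $\mathrm{TV}(\hat f_{l,B})\le C$. So this function satisfies Lemma A.1(b) and (c), up to constant factors.

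Since $\eta B\to\infty$, Lemmas B.1–B.3 give $\|f_l-\hat f_{l,B}\|_*\to0$. Hence $d\hat f_{l,B}\to df_l$ against continuous functions that vanish at $0$ and $1$, and (5) holds with $W_t=\sigma\mathbb B$.

Appendices B and C use the response only through these properties and the bound on $\|\mathbf r_0\|_n$, so they apply to the second run. The proof of Theorem 4.7(c) identifies the limit as $Z_{\rm or}$. ∎
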